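# Distributed Interval Optimization with Three Function Evaluations: The Whole Pareto Front at the Rate of One Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ agents on a time-varying network who minimize the average of convex, non-smooth, interval-valued functions on $\mathbb R^p$ from function values. Wang, Zeng, Zhao and Hong obtain one Pareto optimal solution from exact values, at a rate $O(T^{-\epsilon})$ with $\epsilon<1/4$. We approximate the whole Pareto front, uniformly over all scalarization weights, and we allow random function values. With three evaluations per sample, the error after $T$ steps is of order $1/\sqrt{nT}$ for large $T$, which is optimal even for a single weight. With four evaluations the leading term is $p^{5/8}/\sqrt{nT}$ up to logarithmic factors, and we prove a matching lower bound. With two evaluations the rate $T^{-1/2}$ is impossible when $p\ge 9$. A regularized version of the algorithm converges almost surely for all weights at once.

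**Index Terms:** distributed interval optimization, Pareto front, zeroth-order oracle, multilevel estimation, minimax rate.

## I. Introduction

In distributed optimization, agents minimize a sum of private objectives by exchanging messages with their neighbours [2]. For a single non-smooth convex objective the theory is well developed. Optimal first-order methods are known for time-varying networks [3], [4], and optimal last-iterate rates have recently been proved [5]. When only function values are available, two evaluations of each of $N$ random samples give error $O(\sqrt{p/N})$, and no fixed number of evaluations gives a better order [6], [7]. Decentralized two-point methods appear in [8], [9]. With exact values, centralized methods converge linearly [10], [11], and their dependence on the dimension is nearly optimal [12], [13].

An uncertain cost is often described by an interval $[L(x),R(x)]$. Intervals are only partially ordered, so the solution is a Pareto front, described by the minimizers of $\lambda L+(1-\lambda)R$ for $\lambda\in[0,1]$. Wang, Zeng, Zhao and Hong [1] introduced the distributed version of this problem. Their Theorems 1 and 2 state almost sure convergence to one Pareto optimal solution and a time-averaged rate $O(T^{-\epsilon})$, $\epsilon<1/4$. The weight of that solution is fixed by the agents' initial values.

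To compare trade-offs, one needs all the weights. For accuracy $\varepsilon$ it suffices to solve $O(\varepsilon^{-1/2})$ scalar problems [14], [15]. With noisy values each costs order $\varepsilon^{-2}$ samples, so combining the known methods gives the rate $T^{-2/5}$. Dong, Grigas and Gupta [16] share work between weights, but they assume smoothness, strong convexity and access to gradients. Minimizing a sample average also shares samples, but it evaluates each sample an unboundedly growing number of times. We know of no earlier method that improves on $T^{-2/5}$ for non-smooth convex objectives with a fixed number of evaluations per sample.

This paper makes three contributions.

- **(a)** We give a distributed algorithm that computes the whole front at the single-weight rate $1/\sqrt{nT}$, using three evaluations per sample. The graph sequence affects only a lower-order term. After regularization, the estimates converge almost surely for every weight.
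- **(b)** For any fixed number $m\ge4$ of evaluations, the minimax error for large $T$ is $p^{5/8}/\sqrt{nT}$ up to logarithmic factors. Thus the front costs about $p^{1/4}$ times as many samples as one point, in place of the factor $\varepsilon^{-1/2}$.
- **(c)** Three evaluations are necessary. With two, the best exponent of $T$ is below $1/2$ for $p\ge9$ and tends to $2/5$ as $p$ grows.

The main observation is that the gap between a convex sample function and its tangent is non-negative and bounded. Its variance is therefore controlled by its mean, without smoothness, and three values measure it.

Several of our tools are borrowed: multilevel estimation of parametric integrals [17], tangents as control variates [18], a proximal term in the multiplier [19], stochastic saddle-point iterations [20], barycentric spanners [21], and shallow cuts [22] computed from differences at a random point [11].

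Section II collects preliminaries, and Section III describes the model and the algorithm. Section IV proves the upper and lower bounds, and Section V concludes. The longer proofs of lemmas are in the appendices.

## II. Mathematical Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\mathbf e_j$ for the coordinate vectors, and $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$. The letters $c,C$ denote positive absolute constants that may change from line to line.

### A. Non-smooth analysis

The first lemma minimizes a convex function from values whose error grows with the optimality gap. It is proved in Appendix A.

**Lemma 1.** Let $X\subset\mathbb R^p$ be a known convex body. Let $f$ be convex and continuous on $X$, with minimum $f^*$ and $f\le f^*+A$. Let $0<\varepsilon\le A$, $0<\beta\le1/2$ and $\Lambda=\log(4pA/\varepsilon)$. There are a number $\eta\ge c(p\Lambda)^{-C}$ and a randomized procedure making at most $Cp^3\Lambda\log(1/\beta)$ queries in $X$ with the following property. If all answers satisfy
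$$|\hat f(y)-f(y)|\le\eta\,(\varepsilon+f(y)-f^*),\tag{1}$$
then with probability at least $1-\beta$ the procedure returns $y\in X$ and $\hat v\in\mathbb R$ such that $f(y)\le f^*+3\varepsilon$ and $|\hat v-f^*|\le3\varepsilon$.

### B. Probability theory

**Lemma 2** (Bernstein's inequality [23]). Let $Y_l$ be independent, with $|Y_l|\le B$ and $\sum_l\mathbb EY_l^2\le\sigma^2$. For $q\ge2$,
$$\Big\|\sum_l(Y_l-\mathbb EY_l)\Big\|_q\le C(\sigma\sqrt q+Bq).$$
The same expression bounds the absolute value of the centred sum with probability at least $1-e^{-q}$.

**Lemma 3** (Assouad's lemma with Pinsker's inequality [24]). Let $\mathbb P_\vartheta$, $\vartheta\in\{\pm1\}^I$, be probability laws, and let $\vartheta^\iota$ be $\vartheta$ with sign $\iota$ reversed. Suppose that $\sum_\iota \mathrm{KL}(\mathbb P_\vartheta\|\mathbb P_{\vartheta^\iota})\le|I|/8$ for every $\vartheta$. Then, for uniform $\vartheta$, every estimator gets an expected fraction at least $3/8$ of the signs wrong.

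### C. Interval optimization

Let $X$ be compact and convex. Let $G=[L,R]$ have convex continuous endpoints, with $H:=L-R\in[-1,0]$. A point is *Pareto optimal* if no point of $X$ decreases one endpoint without increasing the other. Put
$$F_\lambda=\lambda L+(1-\lambda)R=R+\lambda H,\qquad V(\lambda)=\min_XF_\lambda .$$
Minimizers of $F_\lambda$ with $0<\lambda<1$ are Pareto optimal, and every Pareto optimal point minimizes some $F_\lambda$ with $0\le\lambda\le1$ [25].

**Definition 1.** The error of a map $x:[0,1]\to X$ is
$$\operatorname{Err}(x)=\sup_{\lambda\in[0,1]}\{F_\lambda(x(\lambda))-V(\lambda)\}.$$

This error controls the whole front. By the minimax theorem, for each $y\in X$ the closed convex hull of the points $x(\lambda)$ contains a point whose endpoints exceed those of $G(y)$ by at most $\operatorname{Err}(x)$.

Minimizers can jump as $\lambda$ varies, so we use a different parameter $s\in[0,2]$. Define
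$$\Psi_s(y,\lambda)=F_\lambda(y)-\tfrac12(\lambda-s)^2,\qquad P_s(y)=\max_{\lambda\in[0,1]}\Psi_s(y,\lambda),$$
and let $\lambda_s(y)$ be the maximizer. The function $P_s$ is convex. Let $x_s$ minimize it on $X$, and put $v(s)=P_s(x_s)$ and $\Delta_s=P_s-v(s)$. The minimax theorem gives
$$v(s)=\max_{\lambda\in[0,1]}\{V(\lambda)-\tfrac12(\lambda-s)^2\}.$$
Denote this maximizer by $\lambda_s$. Then $\Psi_s(y,\lambda_s)\ge v(s)$ on $X$. Both $\lambda_s$ and $\lambda_s(y)$ are proximal maps of $s$, so they are 1-Lipschitz in $s$.

**Lemma 4.** For $y\in X$ and $s,s'\in[0,2]$:

- (a) $\frac12(\lambda_s(y)-\lambda_s)^2\le\Delta_s(y)$.
- (b) $\Delta_{s'}(y)\le2\Delta_s(y)+(s-s')^2$.
- (c) For each $\lambda\in[0,1]$ there is $s(\lambda)\in[0,2]$ such that $v(s)+\frac12(\lambda-s)^2\le V(\lambda)+\frac12(s-s(\lambda))^2$ for all $s$.

*Proof.* (a) Strong concavity gives $P_s(y)\ge\Psi_s(y,\lambda_s)+\frac12(\lambda_s(y)-\lambda_s)^2$.

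(b) The functions $P_s(y)+s^2/2$ and $v(s)+s^2/2$ are convex in $s$, with 1-Lipschitz derivatives $\lambda_s(y)$ and $\lambda_s$. Hence
$$\Delta_{s'}(y)\le\Delta_s(y)+(\lambda_s(y)-\lambda_s)(s'-s)+\tfrac12(s'-s)^2.$$
Now apply Young's inequality and (a).

(c) Let $z$ minimize $F_\lambda$, and put $s(\lambda)=\lambda-H(z)$. Maximizing over all real weights gives
$$v(s)\le P_s(z)\le V(\lambda)+(s-\lambda)H(z)+\tfrac12H(z)^2.$$
Add $\frac12(\lambda-s)^2$ to both sides. ∎

## III. Formulation and Algorithm

Agent $i$ has a random interval-valued function $[L_i(x,\xi),R_i(x,\xi)]$, and the law of $\xi$ may depend on $i$. The problem is
$$\min_{x\in X}\ G(x)=\frac1n\sum_{i=1}^n\big[\mathbb EL_i(x,\xi),\ \mathbb ER_i(x,\xi)\big].\tag{2}$$
The paper [1] uses the sum, which has the same Pareto optimal solutions.

**Assumption 1.** The known set $X\subset\mathbb R^p$ is compact and convex, contains $0$, and has diameter at most 1. On $X^+=\{x:\operatorname{dist}(x,X)\le1\}$, the endpoints are integrable in $\xi$. For each $\xi$ they are convex and 1-Lipschitz there, with $0\le R_i-L_i\le1$.

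Other finite bounds reduce to these by rescaling. By passing to the span of $X$, we may suppose that $X$ has non-empty interior.

**Assumption 2.** The union of any $\kappa$ consecutive directed communication graphs is strongly connected. Each agent knows $n$, $\kappa$ and its own index.

In one time step, each agent chooses $m$ pairs $(x,\lambda)\in X^+\times[0,1]$. It observes
$$f_i(x,\lambda,\xi)=\lambda L_i(x,\xi)+(1-\lambda)R_i(x,\xi)$$
at these pairs, for one fresh hidden sample $\xi$. It then sends $O(p)$ real numbers to its neighbours. Local computation and storage are not counted. The oracle of [1] is the *exact* case, in which $\xi$ is constant.

A flooded message reaches every agent within $n\kappa$ steps. Agent 1 can therefore query any agent in $O(n\kappa)$ steps. An exact average of $n$ local $O(p)$-vectors takes $O(n^2\kappa)$ steps.

**Samples and tangents.** Fix an accuracy $\varepsilon\le1/4$. A *sample* consists of a uniform index $i$, a draw $\xi$ for that agent, and a uniform point $U$ of the unit ball. It defines
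$$\phi_\lambda(x)=f_i(x+\varepsilon U,\lambda,\xi)-f_i(\varepsilon U,0,\xi),\qquad h=\phi_1-\phi_0\in[-1,0].$$
Replacing $F_\lambda$ by $\mathbb E\phi_\lambda$ changes Err by at most $2\varepsilon$. In the description and analysis of Algorithm 1, the notation of Section II-C refers to $F_\lambda=\mathbb E\phi_\lambda$.

For fixed $x\in X$, the sample functions are almost surely differentiable at $x$. For $y\in X$ define the tangent and its gap by
$$\ell_{x,\mu}(y)=\phi_\mu(x)+\langle\nabla\phi_\mu(x),y-x\rangle,\qquad D_{x,\mu}(y)=\phi_\mu(y)-\ell_{x,\mu}(y)\in[0,2].$$
We identify an affine function $\ell$ with the vector in $\mathbb R^{p+1}$ for which $\ell(y)=\langle\ell,(y,1)\rangle$. Then $|\ell_{x,\mu}|\le4$, and
$$\langle\ell_{x,\mu},(u,u_0)\rangle=u_0\phi_\mu(x)+\langle\nabla\phi_\mu(x),u-u_0x\rangle.\tag{3}$$

Directional derivatives are computed by forward differences (see Remark 1). The following numbers of evaluations of one sample suffice.

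| Quantity | Evaluations |
|---|---|
| $h(y)$, $\phi_0(y)$, or a directional derivative | 2 |
| $D_{x,\mu}(y)$, or the functional (3) | 3 |
| the functional (3) applied to $\ell_{x,\mu}-\ell_{x',\mu'}$ | 4 |

**The tree.** Put $\delta_k=4^{-k}$ and $S_k=2^{-k}\mathbb Z\cap[0,2]$. A *node* is a pair $a=(k,s)$ with $k_0\le k\le k_1$ and $s\in S_k$. The level-$k$ *ancestor* of a number $s\in[0,2]$ is $(k,2^{-k}\lfloor2^ks\rfloor)$. Nodes of level $k_0$ are *roots*. The parent $a'$ of any other node is its ancestor of level $k-1$. For an affine function $e$, put
$$K_a=\{y\in X:\Delta_s(y)\le\delta_k\},\qquad [e]_a=\sup_{y\in K_a}|e(y)|.$$

**Definition 2.** An *anchor* for $a=(k,s)$ is a finitely supported law $\pi_a$ of $(x,\mu)\in X\times[0,1]$ such that
$$D_a(y)+\tfrac12\mathbb E(\mu-\lambda_s)^2\le\Delta_s(y)+\delta_k\quad\text{for all }y\in X.\tag{4}$$
Here $D_a(y)=\mathbb ED_{x,\mu}(y)$, with expectation over $\pi_a$ and an independent sample.

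Put $\bar\mu_a=\mathbb E\mu$. The mean tangent of the anchor is the affine function
$$M_a=\mathbb E\ell_{x,\mu}=F_{\bar\mu_a}-D_a.$$
At a root, put $g_a=\ell_{x,\mu}$. At any other node, draw $(x,\mu)\sim\pi_a$ and $(x',\mu')\sim\pi_{a'}$ independently, and put $g_a=\ell_{x,\mu}-\ell_{x',\mu'}$, using one sample for both tangents. The means $\mathbb Eg_a$ telescope along a branch to $M_a$.

**Definition 3.** A *design* for $a=(k,s)$ consists of $p+1$ measurements, as follows.

- (a) At a root, they are the coordinates of $g_a$.
- (b) At other nodes, if $m\ge4$, they are $\langle g_a,u_j\rangle$. Here $u_0,\dots,u_p$ is an orthonormal eigenbasis of a symmetric matrix $\hat\Gamma$ that is within $\tau=\delta_k/\sqrt p$ of $\Gamma=\mathbb Eg_ag_a^\top$ in operator norm.
- (c) At other nodes, if $m=3$, they are
$$(\bar\mu_a-\bar\mu_{a'})h(y_j)-D_{x,\mu}(y_j)+D_{x',\mu'}(y_j),$$
with a separate sample for each term. Here $y_0,\dots,y_p\in X$ are the vertices of a simplex and satisfy $\Delta_s(y_j)\le6\delta_k$. All barycentric coordinates of points of $K_a$ must lie in $[-6,6]$.

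The measurement in (c) has mean $\mathbb Eg_a(y_j)$. In each case the $p+1$ means therefore determine $\mathbb Eg_a$ linearly.

---

**Algorithm 1. Distributed multilevel zeroth-order algorithm**

**Input:** accuracy $\varepsilon$.

1. *Anchors.* Agent 1 computes an anchor and a design for each node by Lemma 5 below, and floods them.
2. *Local measurements.* For each node $a$ of level $k$, every agent repeats each measurement of the design $N_k$ times independently, using its own index $i$. Averaging over the network gives an unbiased estimate $\hat g_a$ of $\mathbb Eg_a$. Let $\hat M_a$ be the sum of these estimates from the root to $a$.
3. *Minimization.* For each $s\in S_{k_2}$, let $a$ be its level-$k_1$ ancestor. Agent 1 runs Lemma 1 with $A=3$, answering a query $y$ by
$$\hat f_s(y)=\hat M_a(y)+\hat D_a(y)+\max_{\lambda\in[0,1]}\big\{(\lambda-\bar\mu_a)\hat H(y)-\tfrac12(\lambda-s)^2\big\}.\tag{5}$$
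Here $\hat D_a(y)$ and $\hat H(y)$ are means of $N_*$ fresh copies of $D_{x,\mu}(y)$ and $h(y)$. The result $(y_s,\hat v_s)$ is flooded.

**Output at every agent:** $x(\lambda)=y_s$, where $s\in S_{k_2}$ is the smallest minimizer of $\hat v_s+\frac12(\lambda-s)^2$.

---

**Condition 1.** The parameters are chosen as follows.

- (a) $k_2$ is the least integer with $\delta_{k_2}\le\varepsilon$, and $k_1$ is the largest integer with $\delta_*:=\delta_{k_1}\ge\varepsilon^{5/7}$.
- (b) $k_0=\min\{k_1,\lceil\log_4b\rceil\}$, where $b=\sqrt p$ if $m\ge4$ and $b=p^2$ if $m=3$.
- (c) Each randomized subroutine has failure probability $\beta=(\varepsilon/(pn))^{C}$, with $C$ sufficiently large. It is stopped if it exceeds its stated budget.
- (d) With $q_k=8(k+1)$ and $\eta$ from Lemma 1,
$$N_k=\Big\lceil\frac{q_k2^{-3(k-k_0)/2}}{n\varepsilon^2}+\frac{q_k(p+1)}{\delta_k}\Big\rceil,\qquad N_*=\Big\lceil\frac{C\delta_*\log(1/\beta)}{\eta^2\varepsilon^2}\Big\rceil .$$

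The notation $\tilde O$ hides fixed powers of $p$ and $\log(n/\varepsilon)$.

**Remark 1.** Each agent's smoothed mean function has a $(p/\varepsilon)$-Lipschitz gradient. A forward difference quotient in a unit direction, with step $\beta^2\varepsilon/p$, thus exceeds the sample derivative by a non-negative variable of mean at most $\beta^2$. This excess is at most $\beta$ with probability at least $1-\beta$.

The algorithm uses polynomially many quotients in $p,n,1/\varepsilon$. Outside an event of probability $\varepsilon^2$, each measurement, gradient estimate and matrix estimate is therefore within $Cp^2\beta$ of its value with exact derivatives. The smallest tolerance used below is a fixed power of $\varepsilon/p$, so these perturbations are absorbed in the constants. We write the proofs with exact derivatives.

## IV. Main Results

### A. Convergence

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $m\ge3$.

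- (a) Algorithm 1 gives all agents the same map $x$, and $\|\operatorname{Err}(x)\|_2\le C\varepsilon$.
- (b) For $j=2,3,\dots$, add $j2^{-j}|x|^2$ to both endpoints, divide them by 5, and run Algorithm 1 with $\varepsilon=2^{-j}$. Call the output $x^{(j)}$. With probability one, for every $\lambda\in[0,1]$, the sequence $x^{(j)}(\lambda)$ converges to the least-norm minimizer of $\lambda L+(1-\lambda)R$ in (2). This limit is Pareto optimal for $0<\lambda<1$. Moreover, $\operatorname{Err}(x^{(j)})=O(j2^{-j})$ almost surely.

The proof rests on three lemmas, which are established in Appendices B–D. The first bounds the cost of Step 1. The second shows that the increments become easier to estimate as the level grows. The third shows that (5) is accurate enough for Lemma 1.

**Lemma 5.** An anchor for a node of level $k$ can be found from $\tilde O(\delta_k^{-2})$ samples, with failure probability $\beta$. Given the anchors, the same holds for a design.

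**Lemma 6.** Fix valid anchors and designs. At a node $a$ of level $k$, the error $e_a=\hat g_a-\mathbb Eg_a$ satisfies
$$\big\|[e_a]_a\big\|_{q_k}\le C\,2^{k_0-k}\sqrt{\frac{q_k}{nN_k}}.$$

Define
$$Z=\sum_{k=k_0}^{k_1}\ \max_{a\text{ of level }k}[e_a]_a .$$

**Lemma 7.** Suppose that the anchors are valid and $Z\le\delta_*/8$. Let $a$ be the level-$k_1$ ancestor of $s\in[0,2]$. The convex function $f_s=P_s+\hat M_a-M_a$ satisfies
$$|f_s-P_s|\le3Z+\tfrac12\Delta_s\quad\text{on }X,\tag{6}$$
and its oscillation on $X$ is at most 3. Each answer (5) satisfies (1) for $f=f_s$ with conditional probability at least $1-\beta$.

*Proof of Theorem 1.* (a) Condition on valid anchors and designs. Level $k$ has $2^{k+1}+1$ nodes, and the $q_k$-th root of this number is at most 2. Lemma 6 and the choice of $N_k$ give
$$\|Z\|_8\le C\varepsilon\sum_{k\ge k_0}2^{-(k-k_0)/4}\le C\varepsilon.$$
Consequently
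$$\mathbb P(Z>\delta_*/8)\le C(\varepsilon/\delta_*)^8\le C\varepsilon^2.$$
By Condition 1(c), all subroutine failures together have probability at most $\varepsilon^2$. Since $\operatorname{Err}\le1$, these events contribute at most $C\varepsilon^2$ to $\mathbb E\operatorname{Err}^2$.

Outside these events, (6) gives
$$f_s\ge v(s)+\tfrac12\Delta_s-3Z,\qquad f_s(x_s)\le v(s)+3Z.$$
Thus $|\min_Xf_s-v(s)|\le3Z$. Lemmas 1 and 7 now yield, for all $s\in S_{k_2}$,
$$|\hat v_s-v(s)|\le3Z+3\varepsilon,\qquad\Delta_s(y_s)\le12Z+6\varepsilon .$$
Fix $\lambda$. Let $s$ be the grid point selected in the output, and let $s'$ be a grid point nearest to $s(\lambda)$. Then
$$\begin{aligned}F_\lambda(y_s)&\le P_s(y_s)+\tfrac12(\lambda-s)^2\\&\le\hat v_s+\tfrac12(\lambda-s)^2+C(Z+\varepsilon)\\&\le v(s')+\tfrac12(\lambda-s')^2+C(Z+\varepsilon)\\&\le V(\lambda)+C(Z+\varepsilon).\end{aligned}$$
The third line uses the choice of $s$, and the last uses Lemma 4(c). The bound does not depend on $\lambda$, which proves (a).

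(b) Put $\rho_j=j2^{-j}$. After division by 5, the regularized problem satisfies Assumption 1. Let $E_j$ be the error of $x^{(j)}$ for the objectives $F_\lambda+\rho_j|x|^2$, where $F_\lambda$ now refers to (2) without smoothing. Part (a) gives
$$\sum_j\mathbb E(E_j/\rho_j)^2\le C\sum_jj^{-2}<\infty,$$
so $E_j/\rho_j\to0$ almost surely.

Let $z_j(\lambda)$ be the exact regularized minimizer. Strong convexity gives $|x^{(j)}(\lambda)-z_j(\lambda)|^2\le E_j/\rho_j$ for all $\lambda$. Let $z(\lambda)$ be the least-norm minimizer of $F_\lambda$. Comparing regularized values gives
$$|z_j(\lambda)|\le|z(\lambda)|,\qquad F_\lambda(z_j(\lambda))\le V(\lambda)+\rho_j.$$
Every limit point of $z_j(\lambda)$ therefore equals $z(\lambda)$. Finally, $\operatorname{Err}(x^{(j)})\le E_j+\rho_j$. ∎

### B. Convergence rate

Run Algorithm 1 successively with $\varepsilon=2^{-2},2^{-3},\dots$. Let $x_T$ be the last output completed by time $T$, with $x_T\equiv0$ before the first one. No horizon needs to be known.

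**Theorem 2.** Let Assumptions 1 and 2 hold.

(a) For $m\ge3$ and all $T\ge1$,
$$\|\operatorname{Err}(x_T)\|_2\le C\,\frac{A_m\sqrt{\log 2p}}{\sqrt{nT}}+C\Big(\frac{n^2\kappa p^{C}}{T}\Big)^{5/9},\qquad A_m=\begin{cases}p,&m=3,\\ p^{5/8},&m\ge4.\end{cases}\tag{7}$$
The regularized runs of Theorem 1(b) have error $O(\log T/\sqrt T)$ almost surely.

(b) For an exact oracle and any $m\ge1$, omit the smoothing and Steps 1 and 2, and answer the queries of Step 3 by $P_s(y)$. Then Theorem 1 remains true, and
$$\|\operatorname{Err}(x_T)\|_2\le C\Big(\frac{n^2\kappa p^3\log^2(2pT)}{T}\Big)^2 .$$

*Proof.* (a) By Lemma 5, Step 1 uses $\sum_{k\le k_1}2^k\tilde O(\delta_k^{-2})=\tilde O(\delta_*^{-5/2})$ samples. Step 3 uses $\tilde O(\varepsilon^{-1/2}\delta_*\varepsilon^{-2})$ samples. Both counts are $\tilde O(\varepsilon^{-25/14})$, as is the number of floods in these steps. Each such sample or flood takes $O(n\kappa)$ time steps.

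In Step 2 the agents sample in parallel. Since $2^{k_0}\le2\sqrt b$, this takes at most
$$Cp\sum_k2^kN_k\le\frac{Cp\,2^{k_0}}{n\varepsilon^2}\sum_{k\ge k_0}q_k2^{-(k-k_0)/2}+\tilde O(\delta_*^{-3/2})\le\frac{Cp\sqrt b\log2p}{n\varepsilon^2}+\tilde O(\delta_*^{-3/2})$$
time steps. Averaging takes a further $O(n^2\kappa\delta_*^{-1/2})$.

We have $p\sqrt b=A_m^2$ and $25/14<9/5$. One run therefore lasts at most
$$C\,\frac{A_m^2\log2p}{n\varepsilon^2}+Cn^2\kappa p^C\varepsilon^{-9/5}\tag{8}$$
steps. These bounds grow geometrically from run to run. If the last completed run has accuracy $\varepsilon$, then the next is unfinished, so $T$ is at most a constant times (8). Solving for $\varepsilon$ and applying Theorem 1 proves both claims.

(b) The network computes $L(y)$ and $R(y)$, and hence $P_s(y)$, in $O(n^2\kappa)$ steps. The proof of Theorem 1 applies with $Z=0$ and $\beta=\varepsilon^3$. One run lasts at most $Cn^2\kappa p^3\varepsilon^{-1/2}\log^2(4p/\varepsilon)$ steps, and we conclude as in (a). ∎

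**Remark 2.** Evaluating the output at the consensus weight $\lambda^*$ of [1] gives a solution of the problem treated there. Theorems 1 and 2 improve the rate, cover all weights simultaneously, and allow noise. They need neither regularity of the subgradients nor doubly stochastic weights. In exchange, the agents need labels and bounds on the problem parameters, and their storage grows with $T$. Part (b) is a fairly direct combination of known ideas [11], [14], included for comparison with [1]. The main new upper bound is (7).

### C. Lower bounds

Put $N=nT$. Let $\mathcal M_m$ be the infimum over algorithms of the worst-case value of $\mathbb E\operatorname{Err}$ under Assumption 1. We allow centralized algorithms that use $N$ samples sequentially and see both endpoints at $m$ points per sample, chosen before the sample is drawn. This includes every distributed algorithm of Section III.

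**Theorem 3.**

- (a) If $p\ge2$, $m\ge1$ and $N\ge p^4$, then
$$\mathcal M_m\ge c\sqrt{\frac p{mN}}\ \max\Big\{1,\Big(\frac p{\log(mN)}\Big)^{1/8}\Big\}.$$
- (b) If $p\ge9$, then $\mathcal M_2\ge c_pN^{-\frac25\cdot\frac{p-3}{p-4}}$, where $c_p>0$ depends only on $p$. Here $\frac25\cdot\frac{p-3}{p-4}\le\frac{10}{21}<\frac12$.
- (c) If $p\ge2$, the minimax error over exact oracles is at least $c/(mN)^2$.

*Proof.* All agents have the same law. Our instances have diameters, Lipschitz constants and widths bounded by constants, which in (b) may depend on $p$. Translation and rescaling give Assumption 1 at the cost of a constant factor. In the coordinates used below, queries then lie in a ball of constant radius.

The first coordinate is called $t$, and $t_j=j/J$ for $1\le j\le J$. We always take $L=R-2t-c_0$, with a constant $c_0$ that ensures $L\le R$ on this ball. Observing $R$ is then equivalent to observing both endpoints, and $F_\lambda=\mathbb ER-2\lambda t$ up to an additive constant.

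**(a)** Let $d=p-1$ and $X=[0,1]\times\{y\in\mathbb R^d:|y|\le1\}$. Put
$$J=\max\{1,\lfloor c(p/\log(mN))^{1/4}\rfloor\},\qquad\gamma^2=\frac{Jd}{128mN}.$$
Then $\gamma\le1/(2d)$. The unknowns are $\vartheta_1,\dots,\vartheta_J\in\{\pm d^{-1/2}\}^d$. A sample consists of independent unit vectors $\zeta_j$ with densities $1+d\gamma\langle\vartheta_j,\cdot\rangle$ relative to the uniform law on the sphere. Thus $\mathbb E\zeta_j=\gamma\vartheta_j$. Define
$$R(t,y)=\max_j\{2t_jt-t_j^2+\langle\zeta_j,y\rangle\}.\tag{9}$$

*Localization.* We have $2t_jt-t_j^2=t^2-(t-t_j)^2$. For every index other than the two nearest to $t$, this quantity is at least $3/(4J^2)$ below its maximum. For a fixed query, concentration on the sphere gives
$$\mathbb P\big(\max_j|\langle\zeta_j,y\rangle|>J^{-2}/4\big)\le3Je^{-cd/J^4}.$$
If $J\ge2$, the right side is at most $\alpha:=(mN)^{-10}$, provided the constant in $J$ is small. Modify the oracle so that it maximizes only over the two nearest indices. For $J=1$ nothing changes. In either case, the transcript changes with probability at most $mN\alpha$.

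*Information.* For one sample, let $\Pi_j$ project onto the span of the vectors $y$ in the queries that involve index $j$. The modified answers are functions of the vectors $\Pi_j\zeta_j$, and $\sum_j\operatorname{rank}\Pi_j\le2m$.

By symmetry, $\Pi_j\zeta_j$ has density $1+d\gamma\langle\vartheta_j,\cdot\rangle\ge1/2$ relative to the projected uniform law. Reversing coordinate $l$ of $\vartheta_j$ therefore gives
$$\mathrm{KL}\le\chi^2\le2d^2\gamma^2\cdot\frac4d\cdot\frac{|\Pi_j\mathbf e_l|^2}{d}=8\gamma^2|\Pi_j\mathbf e_l|^2 .$$
By the chain rule, the transcript divergences sum over $(j,l)$ to at most $16mN\gamma^2=Jd/8$. Lemma 3 applies to the modified oracle.

*Loss.* At $\lambda=t_j$, keeping only the $j$-th term of (9) gives $F_\lambda(t,y)\ge-t_j^2+\gamma\langle\vartheta_j,y\rangle$. At the point $(t_j,-\vartheta_j)$, that term is maximal except with probability $\alpha$. Hence $V(t_j)\le-t_j^2-\gamma+2\alpha$, and on $X$
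$$F_{t_j}(t,y)-V(t_j)\ge\gamma(1+\langle\vartheta_j,y\rangle)-2\alpha\ge\tfrac\gamma2|y+\vartheta_j|^2-2\alpha .$$
Estimate the signs of $\vartheta_j$ by those of $-y$, where $x(t_j)=(t,y)$. Each wrong sign contributes at least $1/d$ to $|y+\vartheta_j|^2$. Averaging over $j$ and $\vartheta$ gives
$$\mathbb E\operatorname{Err}\ge\tfrac\gamma2\big(\tfrac38-mN\alpha\big)-2\alpha\ge c\gamma.$$

**(b)** Constants in this part may depend on $p$. Write $x=(t,z,w,y)\in\mathbb R\times\mathbb R\times\mathbb R^{p-3}\times\mathbb R$. Choose unit vectors $w_1,\dots,w_J$ at mutual distances at least $4\sqrt\rho$, where $\rho=cJ^{-2/(p-4)}\le1/4$. They exist by a volume argument. Put
$$X=\operatorname{conv}\{(t_j,t_j^2,w_j):j\le J\}\times[-1,1].$$
For signs $\zeta_j$, define
$$B_0=(|w|-1)_++\rho(|y|-1)_+,\qquad B_\zeta=\max\Big\{B_0,\ \max_j\big[\langle w,w_j\rangle-1+\rho(1+\zeta_jy)\big]\Big\}.$$
The $j$-th bracket can exceed $B_0$ only if $\langle w,w_j\rangle>\max(1,|w|)-2\rho$. This forces $\big|w/|w|-w_j\big|<2\sqrt\rho$. These cones are disjoint, so at each point $B_\zeta$ depends on at most one sign.

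The unknown is $\vartheta\in\{\pm1\}^J$. In a sample the $\zeta_j$ are independent, and $\zeta_j=\vartheta_j$ with probability $3/4$. Independently, $W_0$ and the coordinates of $W\in\mathbb R^p$ are i.i.d. with density $\cos^2(\pi u/2)$ on $[-1,1]$. Define
$$R(x)=z+\gamma B_\zeta(w,y)+\langle W,x\rangle+W_0,\qquad\gamma=\frac1{2J^2}.$$

*Information.* Fix two query points. At most two signs affect their values. Reversing one such $\zeta_j$ changes $R$ by a function whose size and Lipschitz constant are $O(\gamma)$. On two points, this change agrees with an affine function whose coefficients are $O(\gamma)$. It is therefore equivalent to a shift of $(W_0,W)$ by $O(\gamma)$.

Let $Q_\pm$ be the densities of the answers given $\zeta_j=\pm1$, relative to a common measure. The square root of the noise density is Lipschitz with compact support, so such a shift has squared Hellinger distance $O(\gamma^2)$. Data processing and convexity, the latter to average over the other signs, give $\int(\sqrt{Q_+}-\sqrt{Q_-})^2\le C\gamma^2$.

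The answer laws for $\vartheta_j=\pm1$ are $\frac34Q_\pm+\frac14Q_\mp$. Between them,
$$\mathrm{KL}\le\chi^2\le\int\frac{(Q_+-Q_-)^2}{Q_++Q_-}\le2\int(\sqrt{Q_+}-\sqrt{Q_-})^2\le C\gamma^2 .$$
The transcript divergences sum to at most $CN\gamma^2$. This is at most $J/8$ for $J=\lceil CN^{1/5}\rceil$.

*Loss.* Let $x\in X$ have convex weights $\alpha_i$ on the points $(t_i,t_i^2,w_i)$. Up to an additive constant,
$$F_{t_j}(x)=\sum_i\alpha_i(t_i-t_j)^2+\gamma\,\mathbb EB_\zeta(w,y).$$
The sum is at least $(1-\alpha_j)J^{-2}\ge\gamma|w-w_j|$. The function $B_\zeta$ is 1-Lipschitz in $w$, and $\mathbb EB_\zeta(w_j,y)=\rho(1+\vartheta_jy/2)$. It follows that
$$F_{t_j}(x)-V(t_j)\ge\tfrac12\gamma\rho(1+\vartheta_jy).$$
Estimating $\vartheta_j$ by the sign of $-y$ and applying Lemma 3 gives $\mathbb E\operatorname{Err}\ge c\gamma\rho\ge cJ^{-2(p-3)/(p-4)}$, which is the claim.

**(c)** Use (9) with scalar $y$, ignoring any further coordinates. Take $J=4mN$ and the deterministic values $\zeta_j=\gamma\vartheta_j$, where $\gamma=cJ^{-2}$. For small $c$, each answer depends only on the signs of the two nearest indices. At least half of the signs are never seen, so an expected quarter are guessed wrongly. As in (a), a wrong guess of $\vartheta_j$ costs at least $\gamma/2$ at the weight $t_j$. ∎

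**Remark 3.** The first term of (7) dominates once $T\ge(2pn\kappa)^C$. In that range, Theorems 2 and 3 give the following.

- For fixed $p\ge2$ and fixed $m\ge3$, the minimax error has exact order $1/\sqrt{nT}$, with no logarithm in $T$.
- For fixed $m\ge4$, the bounds agree in $p$, $n$ and $T$ up to a factor $C\sqrt{\log 2p}\,\log^{1/8}(nT)$.

For $m=2$, answering the queries of Step 3 by plain sample means gives $T^{-2/5}$ up to logarithms. Theorem 3(b) thus has the correct limiting exponent as $p\to\infty$. For exact oracles, the exponent 2 in Theorem 2(b) is optimal.

## V. Conclusion

The whole Pareto front of a non-smooth distributed interval problem can be computed from noisy values at the same rate in $nT$ as one Pareto optimal solution. Three evaluations per sample are sufficient for this and, when $p\ge9$, necessary. With four evaluations, the dependence on the dimension is also determined up to logarithms. For exactly three evaluations, the best power of $p$ lies between $5/8$ and $1$ and remains open. We have not optimized the lower-order network term or the local computation.

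## Appendix A. Proof of Lemma 1

The procedure returns the query with the smallest answer, together with that answer. Suppose $\eta\le1/4$ and some query has $f\le f^*+\varepsilon$. Then (1) gives $f^*-\varepsilon\le\hat v\le f^*+3\varepsilon/2$ and $f(y)\le f^*+3\varepsilon$. It suffices to produce such a query with probability $1/2$, and to repeat $\lceil\log_2(1/\beta)\rceil$ times.

Let $x^*$ minimize $f$, and put $X_\varepsilon=x^*+(\varepsilon/A)(X-x^*)$. On this set $f\le f^*+\varepsilon$. We maintain an ellipsoid containing $X_\varepsilon$. By John's theorem, we can start from one that contains $X$ and has volume at most $p^p\operatorname{vol}X$.

Use coordinates in which the current ellipsoid is the unit ball. Suppose we find a unit vector $w$ with $\langle w,y\rangle\le1/(2p)$ on $X_\varepsilon$. A shallow cut [22, Ch. 3] then gives a new enclosing ellipsoid whose volume is smaller by a factor $e^{-c/p}$. Since $\operatorname{vol}X_\varepsilon=(\varepsilon/A)^p\operatorname{vol}X$, fewer than $I=\lceil Cp^2\Lambda\rceil$ such cuts are possible. Set
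$$r=\frac1{16p^{3/2}},\quad\gamma=\frac r{15},\quad\Theta=\operatorname{arsinh}\frac A{r\varepsilon},\quad t=\frac{r\gamma}{2pI\Theta},\quad\eta=t\gamma .$$

If $[-3r,3r]^p\not\subset X$, a hyperplane separating a point of this cube from $X$ gives a valid cut. Otherwise, draw $x$ uniformly from $[-r,r]^p$ and compute
$$\hat g_j=\big(\hat f(x+t\mathbf e_j)-\hat f(x)\big)/t,\qquad j=1,\dots,p.$$

Let $\partial_jf$ be the right partial derivative, and put $\theta_j=\operatorname{arsinh}(\partial_jf/\varepsilon)$. On $[-2r,2r]^p$ we have $|\theta_j|\le\Theta$, and $\theta_j$ is non-decreasing in coordinate $j$. Integration along that coordinate gives
$$\mathbb E[\theta_j(x+t\mathbf e_j)-\theta_j(x)]\le t\Theta/r.$$
By Markov's inequality, all $p$ increments are at most $\gamma$ with probability at least $1-1/(2I)$.

Assume this event, and assume $f(x)>f^*+\varepsilon$. The gradient $g=\nabla f(x)$ exists almost surely. Since $x$ and $x^*$ lie in the unit ball, $\varepsilon<f(x)-f^*\le2|g|$. The inequality $\sinh(\theta+\gamma)-\sinh\theta\le2\gamma\cosh\theta$ gives
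$$0\le\partial_jf(x+t\mathbf e_j)-g_j\le2\gamma(\varepsilon+|g_j|)\le6\gamma|g| .$$
The exact difference quotient lies between these two derivatives. In particular, $f(x+t\mathbf e_j)-f^*\le3|g|$. By (1), the two answer errors total at most $9\eta|g|$.

It follows that $|\hat g_j-g_j|\le15\gamma|g|=r|g|$, and so $|\hat g-g|\le|g|/(16p)$. For $y\in X_\varepsilon$, convexity gives $\langle g,y-x\rangle\le0$. Therefore
$$\langle\hat g,y\rangle\le|g||x|+|\hat g-g|\le\frac{|g|}{8p}\le\frac{|\hat g|}{2p},$$
and $w=\hat g/|\hat g|$ is a valid cut.

With probability at least $1/2$, the increment event holds in all $I$ rounds. Since $I$ valid cuts are impossible, some query then has $f\le f^*+\varepsilon$. ∎

## Appendix B. Proof of Lemma 5

Write $a=(k,s)$ and $\delta=\delta_k$.

*Anchors.* On $X\times[0,1]$, consider the field
$$\Phi(x,\mu)=\big(\nabla F_\mu(x),\ \mu-s-H(x)\big).$$
Two samples give the unbiased estimate $\hat\Phi=(p\,\partial_j\phi_\mu(x)\mathbf e_j,\ \mu-s-h(x))$, where $j$ is a uniform coordinate. Its norm is at most $Cp$.

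Take $N$ projected steps along $-\hat\Phi$ with step size $1/(p\sqrt N)$, and call the iterates $z_l$. Telescoping squared distances gives $\sum_l\langle\hat\Phi_l,z_l-z\rangle\le Cp\sqrt N$ for every $z\in X\times[0,1]$. With $\omega_l=\Phi(z_l)-\hat\Phi_l$,
$$\sup_z\sum_l\langle\omega_l,z_l-z\rangle\le\sum_l\langle\omega_l,z_l\rangle+\sqrt2\,\Big|\sum_l\omega_l\Big| .$$
Both sums on the right are martingales with increments bounded by $Cp$. Azuma's inequality, which also holds in Euclidean space [26], bounds the right side by $Cp\sqrt{N\log(1/\beta)}$ with probability at least $1-\beta$.

Take $N=\lceil Cp^2\delta^{-2}\log(1/\beta)\rceil$, and let $\pi_a$ be the empirical law of the iterates. Then
$$\mathbb E_{\pi_a}\langle\Phi(x,\mu),(x-y,\mu-\lambda_s)\rangle\le\delta\quad\text{for all }y\in X.$$
For fixed $(x,\mu)$, the inner product equals
$$\Psi_s(x,\lambda_s)-\Psi_s(y,\mu)+\mathbb ED_{x,\mu}(y)+\tfrac12(\mu-\lambda_s)^2 .$$
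Since $\Psi_s(x,\lambda_s)\ge v(s)$ and $\Psi_s(y,\mu)\le P_s(y)$, we obtain (4).

*Designs for $m\ge4$.* Estimate each $\mathbb E\langle g_a,\mathbf e_j\pm\mathbf e_l\rangle^2$ to accuracy $\tau/(p+1)$ by a sample mean. Polarization gives $\hat\Gamma$. The variables are bounded, so $\tilde O(\delta^{-2})$ samples suffice.

*Designs for $m=3$.* Sample means of $\phi_0(y)$ and $h(y)$ give $P_s(y)$ to accuracy $\eta\delta/3$ from $O((\eta\delta)^{-2}\log(1/\beta))$ samples. We use these answers in Lemma 1, with accuracy $\delta/3$.

A first run gives $z$ and $\hat v$ with $\Delta_s(z)\le\delta$ and $|\hat v-v(s)|\le\delta$. Let $\Sigma$ be a simplex of largest volume in $X$. Start from the simplex $(1-\delta)z+\delta\Sigma$, whose vertices have $\Delta_s\le2\delta$.

Let $\alpha_j$ be the barycentric coordinates of the current simplex. Replacing vertex $j$ by $y$ multiplies the volume by $|\alpha_j(y)|$. The volume will only increase, so $|\alpha_j|\le\delta^{-p}$ on $X$. For each $j$ and each sign, apply Lemma 1 to
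$$\max\{P_s-\hat v,\ \delta(8\mp\alpha_j)\}.$$
We may take $A=C\delta^{-p}$, so $\Lambda=\tilde O(1)$.

If a reported value is at most $3\delta$, the returned point has value at most $5\delta$. It then satisfies $\Delta_s\le6\delta$ and $|\alpha_j|\ge3$. Replace vertex $j$ by this point and repeat. Each replacement at least triples the volume, so there are at most $p\log_3(1/\delta)$ replacements.

If some $y\in K_a$ has $|\alpha_j(y)|\ge6$, one of the minima is at most $2\delta$, and a replacement occurs. The final simplex is therefore a design. The total cost is $\tilde O(\delta^{-2})$, also after the failure probability is divided among the runs and answers. ∎

## Appendix C. Proof of Lemma 6

Write $e=e_a$, $q=q_k$, $\delta=\delta_k$ and $N=nN_k$, so that $N\ge q(p+1)/\delta$. All agents contribute equally many measurements. Their means and second moments therefore sum to those of $N$ measurements with a uniform index $i$, and Lemma 2 applies with the latter moments.

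*Roots.* Since $|g_a|\le4$,
$$\big\||e|\big\|_q^2\le\sum_j\|e_j\|_q^2\le C\Big(\frac qN\,\mathbb E|g_a|^2+\frac{(p+1)q^2}{N^2}\Big)\le\frac{Cq}N .$$
Also $[e]_a\le\sqrt2|e|$, which proves the claim at a root.

For the other nodes $b\delta\le4^{k_0-k}$, so it suffices to prove
$$\big\|[e]_a\big\|_q\le C\sqrt{qb\delta/N}.\tag{10}$$
The parent's parameter $s'$ satisfies $(s-s')^2\le\delta$. Apply (4) at $x_s$ and at $x_{s'}$, and use $|\lambda_s-\lambda_{s'}|\le|s-s'|$. This gives the first inequality below. The second follows from (4) and Lemma 4(b):
$$\mathbb E(\mu-\mu')^2\le C\delta,\qquad D_a(y)+D_{a'}(y)\le3\Delta_s(y)+6\delta .\tag{11}$$

*The case $m=3$.* A gap lies in $[0,2]$, so its second moment is at most twice its mean. By (11), each measurement has second moment at most $C\delta$. Lemma 2 gives $\|e(y_j)\|_q\le C\sqrt{q\delta/N}$. Since $[e]_a\le6\sum_j|e(y_j)|$, inequality (10) holds with $b=p^2$.

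*The case $m\ge4$.* We split $g_a$ into a part with small Euclidean norm and a part with small values on $K_a$. Put
$$\psi=\min(\mu,\mu')\,\phi_1+\min(1-\mu,1-\mu')\,\phi_0 .$$
Let $g_2$ be the tangent of $\psi$ at $x$ minus its tangent at $x'$, and let $g_1=g_a-g_2$. Each of $\phi_\mu-\psi$ and $\phi_{\mu'}-\psi$ equals $|\mu-\mu'|$ times $\phi_0$ or $\phi_1$. Hence $|g_1|\le8|\mu-\mu'|$, and also $|g_2|\le8$.

These two differences are convex. The tangent gaps of $\psi$ at $x$ and $x'$ are therefore at most $D_{x,\mu}$ and $D_{x',\mu'}$, respectively. As $g_2(y)$ is a difference of these non-negative gaps, (11) yields
$$\mathbb E|g_1|^2\le C\delta,\qquad\sup_{y\in K_a}\mathbb E|g_2(y)|\le C\delta .\tag{12}$$

Define
$$Q=\mathbb Eg_1g_1^\top+\tau I,\qquad B=Q+\mathbb Eg_2g_2^\top.$$
The vectors $u_j$ diagonalize $\hat\Gamma$. For every vector $w$, therefore,
$$\sum_j\langle w,u_j\rangle^2\,u_j^\top\Gamma u_j\le w^\top(\hat\Gamma+\tau I)w\le w^\top(\Gamma+2\tau I)w\le2w^\top Bw .$$
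Different measurements use independent samples. Since $B\succeq\tau I$ and $N\ge q/\tau$, Lemma 2 gives
$$\|\langle w,e\rangle\|_q\le C\sqrt{\frac qN\,w^\top Bw}+\frac{Cq|w|}N\le C\sqrt{\frac qN\,w^\top Bw}.\tag{13}$$

Let $\mathbb E'$ denote expectation over a copy of $g_2$ independent of $e$. From $e=BB^{-1}e$ we obtain
$$e(y)=\langle QB^{-1}e,(y,1)\rangle+\mathbb E'\big[g_2(y)\,\langle g_2,B^{-1}e\rangle\big].\tag{14}$$
For the first term, apply (13) to each coordinate and use $QB^{-1}Q\preceq Q$:
$$\big\||QB^{-1}e|\big\|_q^2\le\frac{Cq}N\operatorname{tr}(QB^{-1}Q)\le\frac{Cq}N(\delta+p\tau).$$

For the second term, use Hölder's inequality, the boundedness of $g_2$, and (12). They bound its absolute value, simultaneously for all $y\in K_a$, by
$$C\delta^{1-1/q}\big(\mathbb E'|\langle g_2,B^{-1}e\rangle|^q\big)^{1/q}.$$
We have $\delta^{-1/q}\le2$ and $g_2^\top B^{-1}g_2\le64/\tau$. By Fubini's theorem and (13), this bound has $L^q$ norm at most $C\delta\sqrt{q/(N\tau)}$.

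Substituting both estimates in (14) gives
$$\big\|[e]_a\big\|_q^2\le\frac{Cq}N\Big(\delta+p\tau+\frac{\delta^2}\tau\Big).$$
With $\tau=\delta/\sqrt p$, this is (10) for $b=\sqrt p$. ∎

## Appendix D. Proof of Lemma 7

Let $a_k=(k,s_k)$ be the level-$k$ ancestor of $s$. For every affine $e$ and every $y\in X$,
$$|e(y)|\le[e]_{a_k}\big(1+2\Delta_{s_k}(y)/\delta_k\big).$$
This is clear on $K_{a_k}$. Outside it, the point $x_{s_k}+(y-x_{s_k})\delta_k/\Delta_{s_k}(y)$ lies in $K_{a_k}$ by convexity, and we extrapolate from this point and $x_{s_k}$.

Lemma 4(b) gives $\Delta_{s_k}\le2\Delta_s+\delta_k$. Summing along the branch, and using $\delta_k\ge\delta_*$, we get
$$|\hat M_a-M_a|\le Z\,(3+4\Delta_s/\delta_*)\le3Z+\tfrac12\Delta_s .$$
This is (6). Since $\Delta_s\le1$ and $Z\le1/8$, the oscillation of $f_s$ is at most 3.

Put $\chi(u)=\max_{\lambda\in[0,1]}\{(\lambda-\bar\mu_a)u-\frac12(\lambda-s)^2\}$. Then $P_s=M_a+D_a+\chi(H)$, so
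$$\hat f_s(y)-f_s(y)=\hat D_a(y)-D_a(y)+\chi(\hat H(y))-\chi(H(y)).$$
By (4) and Lemma 4(b), each sampled gap has second moment at most $2D_a(y)\le4(\Delta_s(y)+\delta_*)$. The derivative $\chi'$ is 1-Lipschitz. By Lemma 4(a), the Lipschitz property of $\lambda_s$, and (4),
$$|\chi'(H(y))|=|\lambda_s(y)-\bar\mu_a|\le\sqrt{2\Delta_s(y)}+\sqrt{\delta_*}+\sqrt{2\delta_*}.$$

Apply Lemma 2 to both sample means. With probability at least $1-\beta$,
$$|\hat f_s(y)-f_s(y)|\le C\sqrt{\frac{(\Delta_s(y)+\delta_*)\log(1/\beta)}{N_*}}+\frac{C\log(1/\beta)}{N_*}\le\frac{\eta\varepsilon}3\Big(1+\frac{\Delta_s(y)}{\delta_*}\Big).$$
Finally, (6) gives $f_s(y)-\min_X f_s\ge f_s(y)-f_s(x_s)\ge\frac12\Delta_s(y)-6Z$. Hence
$$\Delta_s(y)\le2\big(f_s(y)-\min_X f_s\big)+2\delta_*.$$
Since $\varepsilon\le\delta_*$, inequality (1) follows. ∎
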